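# Using Causal Diagrams to Sign and Bound the Bias of Complete Records Analyses in Log-Concave Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal diagram can warn that a complete records analysis is biased, but general rules for the direction of the bias have relied on joint normality. We give such rules for arbitrary acyclic diagrams under weaker assumptions. Variables left out of the analysis obey linear equations with independent log-concave errors. Missingness indicators and adjusted covariates have likelihoods that are log-concave in a linear predictor, as with logistic, probit and cut-off mechanisms.

For a linear outcome and a linear or randomised exposure, every stratum-specific slope lies in a sharp interval that depends only on the path coefficients. We give a necessary and sufficient graphical criterion for each causal path to a linear outcome to be merely attenuated. A second such criterion determines when the signs of the arrows fix the sign of the association, and covers logistic exposures and outcomes. In linear models with missingness driven only by the outcome, we prove that enlarging an ancestrally closed adjustment set moves the least squares coefficient monotonically towards the causal effect. The proofs rest on a refinement of Prékopa's theorem, which expresses log-concave regression slopes as limits of averages of normal ones.

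**Keywords:** missing data; causal diagram; selection bias; log-concavity; path analysis.

# 1 Introduction

Many epidemiological findings come from the subjects whose records happen to be complete. If those subjects cannot give an unbiased answer, the investigator still needs to know what their data show. Is the estimate too large or too small? Could it have the wrong sign? Would further adjustment help?

Daniel, Kenward, Cousens and De Stavola<sup>1</sup> gave graphical conditions under which a complete records analysis is valid. Validity and identification have since been studied in depth.<sup>2–4</sup> Daniel et al. also made two informal claims about a case in which their conditions fail. When missingness depends on the outcome, they argued, the estimated effect is attenuated, and adjusting for predictors of the outcome removes part of the bias.

For jointly normal variables, such questions can be settled by path analysis<sup>5,6</sup> and by Goldberger's formulae for regression after selection.<sup>7</sup> Beyond normality the results are more limited. Signed diagrams give the direction of confounding under monotonicity assumptions.<sup>8</sup> Work on conditioning on a common effect requires assumptions about interactions, or concerns small diagrams of binary variables.<sup>9–11</sup> Log-concavity is known to control the effect of truncating one variable<sup>12</sup> and of conditioning on one sum.<sup>13,14</sup> We know of no sharp theory for a general non-normal diagram with several colliders and unmeasured causes.

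In this article we develop such a theory for log-concave models. In §2 we show why informal reasoning about signs is unreliable. In §3 we give rules to replace it, which we apply to some standard mechanisms in §4 and to the motivating study in §5. The formal statements and all proofs are in the Appendix.

# 2 Motivating example: cosmic radiation and skin cancer

## 2.1 The study

Daniel et al.<sup>1</sup> discuss a cohort of airline pilots and air traffic control officers in which about half the questionnaires were returned. The exposure $A$ is cosmic radiation, the outcome $Y$ is skin cancer, and $R=1$ indicates a complete record. Age and hair colour are measured. Behavioural factors $U_1$ and genetic factors $U_2$ are not. Apart from those involving age and hair colour, the relevant arrows are

$$A\to Y,\quad A\to R,\quad U_1\to R,\quad U_1\to Y,\quad U_2\to U_1,\quad U_2\to Y .$$

## 2.2 Informal reasoning about signs

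Restriction to $R=1$ associates $A$ with $U_1$. This is drawn as a dashed line, which we write $A\sim U_1$. If both variables encourage response, we expect the association to be negative. It is then natural to multiply signs along $A\sim U_1\to Y$ and conclude that this path biases the estimate downwards.

## 2.3 Why a formal argument is needed

There are three difficulties. First, signs alone are not enough. Let $Y=A+\varepsilon$, where $\varepsilon$ is close to $-1$ or to $10$ with equal probability, and let a record be complete when $Y>0$. The complete records mean is about $10$ at $A=0$ and about $6.5$ at $A=2$. A positive effect appears negative.

Second, ordinary paths are too few. Let $M=A+U+\varepsilon_M$ and $Y=M+\varepsilon_Y$, and let response depend on $M-U/2$. The only path from $A$ to $Y$ is $A\to M\to Y$, which is positive. Nevertheless the slope can approach $-1$, even with normal errors (§4.4).

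Third, paths with dashed lines are too many. Let $Y=A+L+U$, with $Y\to R$. The paths $A\sim U\to Y$ and $A\sim L\sim U\to Y$ have opposite signs. Yet under log-concavity the bias can go in only one direction.

# 3 Guidelines for signing and bounding the bias

## 3.1 Preliminary definitions

Let $\mathcal G$ be a directed acyclic graph. Its nodes are $A$, $Y$, a set $\mathcal Z$ of adjusted covariates, a set $\mathcal R$ of childless missingness indicators, and a remaining set $\mathcal W$ of *free* nodes. Free nodes may be unmeasured, or measured but not used. We write $R=1$ when every indicator equals 1.

Each arrow $u\to v$ has a coefficient $\lambda_{vu}$, and node $v$ has linear predictor $\eta_v=\sum_u\lambda_{vu}X_u$. A node is *linear* if $X_v=\eta_v+\varepsilon_v$, where the errors are independent and have log-concave densities. It is *logistic* if it is binary with log odds $\alpha_v+\eta_v$.

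**Definition 1** (log-concave model). A distribution factorising according to $\mathcal G$ is a *log-concave model* if:

1. every free node is linear;
2. each of $A$ and $Y$ is linear or logistic, except that the mechanism for $A$ is unrestricted if all its parents are in $\mathcal Z$;
3. for each $v\in\mathcal Z\cup\mathcal R$, the probability or density of the value conditioned upon, given the parents of $v$, is a bounded log-concave function of $\eta_v$.

Normal, logistic, Laplace, uniform, exponential and extreme value errors are allowed. So are logistic, probit and cut-off response mechanisms, and Poisson covariates. A *normal model* is the special case in which each indicator equals 1 with probability $\exp(-d_v\eta_v^2/2)$, for some $d_v>0$, and all other nodes are linear with normal errors.

**Definition 2** (slope and effect). Let $Y$ be linear. For exposure levels $a_0<a_1$ occurring among the complete records in stratum $z$, the *complete records slope* is

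$$\Delta=\frac{E(Y\mid a_1,z,R=1)-E(Y\mid a_0,z,R=1)}{a_1-a_0}.$$

A *causal path* is a directed path $\pi$ from $A$ to $Y$ whose interior nodes are free. The product of its coefficients is $\lambda(\pi)$. The effect of $A$ on $Y$ with $\mathcal Z$ held fixed is $\tau=\sum_\pi\lambda(\pi)$. This is the total effect if $\mathcal Z$ contains no mediator.

**Definition 3** (route). For each node $v$, join every two parents of $v$ by a dashed line, written $\overset{v}{\sim}$. The node $v$ *owns* these lines and the arrows into $v$. A *route* is a path of arrows and dashed lines from $A$ to $Y$, with free interior nodes, in which no node is visited twice and no two steps have the same owner.

Routes are thus generalised paths in the sense of Daniel et al.,<sup>1</sup> with each mechanism used at most once.

**Definition 4** (open route). Consider the free nodes that own a step of a route but do not lie on it. The route is *open* if each of them has a directed path, its *tail*, to a node of $\mathcal Z\cup\mathcal R$ or of the route. The tails must be disjoint and, after their first nodes, contain no owner of a step.

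**Definition 5** (sign). An arrow has the sign of its coefficient. The line $u\overset{v}{\sim}u'$ has the sign of $-\lambda_{vu}\lambda_{vu'}$. The sign of a route is the product of the signs of its steps.

**Definition 6** (elementary slope). The *index* of $v$ is $\eta_v$ if $v\in\mathcal Z\cup\mathcal R$, and $x_v-\eta_v$ otherwise. Choose a set $I$ of $|\mathcal W|+1$ nodes. Increase $A$ by one unit, keeping $\mathcal Z$ and the indices of the nodes in $I$ fixed. If this determines the changes in $\mathcal W$ and $Y$ uniquely, the change in $Y$ is the *elementary slope* $b_I$.

The choice $I=\mathcal W\cup\{Y\}$ gives $b_I=\tau$.

## 3.2 Algorithm for assessing a complete records analysis

Assume a log-concave model.

1. Draw the diagram and its dashed lines. Error terms need not be drawn.
2. List the open routes.
3. If all of them are causal paths, the **attenuation criterion** is satisfied. For linear $Y$, each causal path then contributes between none and all of its true value to $\Delta$. If the causal paths share a sign, $\Delta$ lies between $0$ and $\tau$ (Theorem 2).
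4. If all open routes have the same sign, the **sign criterion** is satisfied. The association of $A$ with $Y$ in every stratum of the complete records then has that sign or is null (Theorem 3). Applied to a modified diagram, this step signs the bias (Corollary 4).
5. If values for the coefficients are available, calculate the elementary slopes. Provided $Y$ is linear, and $A$ is linear or has all its parents in $\mathcal Z$, the slope $\Delta$ lies between the smallest and the largest (Theorem 1).

Neither criterion can be weakened, and the interval cannot be shortened, over the class of log-concave models. None of the steps uses the error variances, the link functions of the indicators or the proportion of missing data.

# 4 Examples: applying the algorithm to some missingness mechanisms

Throughout this section the model is log-concave, and $A$ and $Y$ are linear.

## 4.1 Missingness driven by exposure and outcome

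Let $Y=\beta A+\varepsilon$ and $\eta_R=\gamma A+\delta Y$. If $\delta=0$, the only elementary slope is $\beta$, and there is no bias. Otherwise $\Delta$ lies between $\beta$ and $-\gamma/\delta$. Taking $\gamma=0$ gives the first claim of Daniel et al.: the slope lies between $0$ and $\beta$.

## 4.2 Adjusting for predictors of the outcome

Let $Y=\beta A+\sum_j\theta_jL_j+\varepsilon$, with independent causes, and let response depend only on $Y$. Theorem 5 shows that the least squares coefficient of $A$ moves monotonically towards $\beta$ as the $L_j$ are added, in any order. This proves the second claim, even though the true regression among the complete records is generally non-linear.

The proof gives the dashed lines a quantitative meaning. The negative covariances induced by selection define a random walk on the causes of $Y$ and one further state representing response. The fraction of $\beta$ recovered is the probability that the walk from $A$ reaches that state before any omitted cause.

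## 4.3 Missingness driven by covariates

Let $A=\alpha M+\varepsilon_A$, $Y=\beta A+\theta L+\varepsilon_Y$ and $\eta_R=\gamma M+\delta L$, with $M$ and $L$ free and $\alpha\delta\ne0$. The route $A\leftarrow M\overset{R}{\sim}L\to Y$ is open. The slope lies between $\beta$ and $\beta-\theta\gamma/(\alpha\delta)$.

## 4.4 Missingness driven by a mediator

Suppose that $A\to M\to Y$ and $A\to Y$. If $M$ and $Y$ drive two separate indicators, the attenuation criterion holds. If they jointly drive one indicator, the route $A\to M\overset{R}{\sim}Y$ is open and the criterion fails. It therefore pays to draw distinct sources of missingness separately.

In the second example of §2.3, write $\eta_R=M+cU$, with $c\neq-1$. The route $A\overset{M}{\sim}U\overset{R}{\sim}M\to Y$ is open and has the sign of $c$. The elementary slopes are $0$, $1$ and $c/(1+c)$. The last equals $-1$ when $c=-1/2$.

# 5 Application: cosmic radiation and skin cancer

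We return to §2.1 and stratify by age and hair colour. Assume a log-concave model in which skin cancer is logistic, with coefficient $\beta$ for radiation. Besides $A\to Y$, there are two open routes:

$$A\overset{R}{\sim}U_1\to Y\qquad\text{and}\qquad A\overset{R}{\sim}U_1\leftarrow U_2\to Y .$$

Suppose, for illustration, that the last five arrows listed in §2.1 are positive. Both routes are then negative. By Theorem 3(iii), the complete records log odds ratio per unit of exposure is at most $\max(\beta,0)$ in every stratum. Sampling error aside, a positive value establishes a harmful effect and is a lower bound for $\beta$.

If genetic susceptibility instead discourages risky behaviour, the two routes have opposite signs and this argument is unavailable. The diagram thus shows which subject-matter judgement the conclusion depends on.

# 6 Discussion

Calculations in normal models are often offered as a guide to what selection might do in practice.<sup>6</sup> We have shown that, for stratum-specific slopes in linear log-concave models, they are more than a guide. Any bound that holds for all normal models with given coefficients holds for all log-concave models with those coefficients.

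There are limitations. The free variables must be continuous and linearly related, and §2.3 shows that a nearly binary omitted cause can reverse the conclusions. Theorems 1–3 concern strata. Their conclusions about slopes pass to a regression with one intercept per stratum, whose coefficient is a weighted average of slopes. Regressions with linear covariate terms are covered only by Theorem 5. Finally, when only the signs of the coefficients are known, our rule for the sign of the *bias* is sufficient in general but is proved necessary only in the case stated in Corollary 4.

# Appendix

## A.1 Preliminary definitions

Let $\mathcal V$ be the set of all nodes and put $\mathcal F=\mathcal W\cup\{Y\}$. Fix a stratum $z$. Log-concave functions may take the value zero, and we use their upper semicontinuous versions.

If all parents of $A$ are in $\mathcal Z$, the factor for $A$ cancels from every distribution conditional on $A$ and $z$. We may therefore treat such an $A$ as linear.

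Put $\ell_v=x_v-\eta_v$ for linear $v\in\{A\}\cup\mathcal F$, and $\ell_v=-\eta_v$ for all other nodes. Given $z$ and $R=1$, the joint density of $(A,Y,X_{\mathcal W})$ is proportional to

$$\exp\Big(\sum_{v\in\{A,Y\}\text{ logistic}}x_v(\alpha_v+\eta_v)\Big)\prod_{v\in\mathcal V}g_v(\ell_v). \tag{1}$$

Each $g_v$ is bounded and log-concave, and is a density for linear $v\in\mathcal F$. Let $m(a,y)$ be the integral of (1) over $x_{\mathcal W}$. For a logistic $A$ or $Y$, this also defines $m$ at arguments between 0 and 1.

For $d\in(0,\infty)^{\mathcal V}$, let $D=\operatorname{diag}(d)$. Define a matrix $Q$, with rows indexed by $\mathcal V$ and columns by $\{A\}\cup\mathcal F$, as follows:

- $Q_{vu}=-\lambda_{vu}$ if $u\to v$;
- $Q_{vv}=1$, except that $Q_{vv}=1/d_v$ for a logistic $A$ or $Y$;
- all other entries are zero.

Write $p$ and $q$ for the columns of $A$ and $Y$, $B$ for the columns of $\mathcal W$, and $N=(B\ \ q)$. By acyclicity, $B$ and $N$ have full column rank. Set

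$$x(d)=-(N^{\top}DN)^{-1}N^{\top}Dp,\qquad J(d)=-p^{\top}\Pi q,$$

where $\Pi=D-DB(B^{\top}DB)^{-1}B^{\top}D$.

In the normal model with precisions $d$, the vector $x(d)$ contains the complete records slopes of $X_{\mathcal F}$ on $A$. In that model $J(d)$ has the sign of the correlation between $A$ and $Y$ given $z$ and $R=1$.

A subscript $I$ selects rows. Let $N'$ be $N$ with $q$ replaced by $p$. By Cramer's rule,

$$b_I=-\det N'_I/\det N_I\qquad(\det N_I\neq0). \tag{2}$$

## A.2 The main results

**Theorem 1** (range). In a log-concave model, let $Y$ be linear, and let $A$ be linear or have all its parents in $\mathcal Z$. Then

$$\min_I b_I\le\Delta\le\max_I b_I .$$

Both bounds are limits of slopes in normal models with the same coefficients.

**Theorem 2** (attenuation).

(i) Suppose every open route is a causal path. Then, in every log-concave model with linear $Y$, each slope can be written as $\Delta=\sum_\pi\theta_\pi\lambda(\pi)$ with all $\theta_\pi\in[0,1]$.

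(ii) Otherwise there are normal models, with coefficients in a bounded set, whose slopes are unbounded both above and below.

**Theorem 3** (sign). Fix a sign for every arrow, and consider the log-concave models whose coefficients have these signs or are zero.

(i) If every open route is positive, then for all $a_0<a_1$ and $y_0<y_1$,

$$m(a_1,y_1)\,m(a_0,y_0)\ge m(a_1,y_0)\,m(a_0,y_1).$$

Thus $pr(y\mid a,z,R=1)$ increases with $a$ in the likelihood ratio order, and its mean is non-decreasing.

(ii) If some open route is negative, then $A$ and $Y$ are strictly negatively correlated, given $z$ and $R=1$, in some normal model with these signs.

(iii) If $Y$ is logistic, $\beta=\lambda_{YA}$, and every open route other than $A\to Y$ is negative, then the complete records log odds ratio comparing $a_1$ with $a_0$ is at most $(a_1-a_0)\max(\beta,0)$.

The same statements hold with all directions reversed.

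For $v\neq A$, let $t_v$ be the sum of the coefficient products over directed paths from $A$ to $v$ with interior in $\mathcal F$. Form $\mathcal G^*$ by deleting the arrows out of $A$, and then drawing an arrow with coefficient $t_v$ from $A$ to each $v\in\mathcal Z\cup\mathcal R$ reached by such a path.

**Corollary 4** (sign of the bias). In a log-concave model with linear $Y$, if all open routes of $\mathcal G^*$ have the same sign, then $\Delta-\tau$ has that sign or is zero. Suppose further that the paths defining $t_v$, for $v\in\mathcal Z\cup\mathcal R$, are all single arrows. Then this condition is also necessary for the conclusion to hold in every such model with the given signs.

**Theorem 5** (adjustment). Suppose there is one indicator, whose only parent is $Y$, and that $r(y)=pr(R=1\mid y)$ is log-concave, with $pr(R=1)>0$. Let all other nodes be linear, except that $A$ may be a binary node without parents, both of whose levels occur among the complete records.

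Let $\mathcal Z\subseteq\mathcal Z'$ exclude $A$, $Y$ and the descendants of $A$. Suppose each set contains the parents of $A$ and the parents of its own members. Let $\beta_{\mathcal Z}$ be the population least squares coefficient of $A$ when $Y$ is regressed on $A$, $\mathcal Z$ and an intercept in the complete records.

If $\tau=0$, then $\beta_{\mathcal Z}=0$. Otherwise

$$0\le\beta_{\mathcal Z}/\tau\le\beta_{\mathcal Z'}/\tau\le1 .$$

The last inequality is strict if $r$ is not constant and $\varepsilon_Y$ has an everywhere positive density.

## A.3 Proof of the main results

We use three lemmas. The first refines Prékopa's theorem<sup>15</sup> that marginals of log-concave functions are log-concave. Its proof rotates two independent copies of a random vector. Brascamp and Lieb<sup>16</sup> used this device to prove Prékopa's theorem, and it is a familiar way of reducing inequalities to the normal case.<sup>17,18</sup> Here we iterate it conditionally on the sum of the copies.

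For a symmetric matrix $H$ partitioned according to $(u,w)$, write $\operatorname{Sc}(H)=H_{uu}-H_{uw}H_{ww}^{-1}H_{wu}$.

**Lemma 6.** Let $\mathcal H$ be a compact convex set of symmetric matrices whose blocks $H_{ww}$ are positive definite. Let $\Phi(u,w)$, defined on $\mathbb R^k\times\mathbb R^n$, have a Lipschitz Hessian that lies in $\mathcal H$ everywhere. Then the Hessian of

$$\Psi(u)=-\log\int e^{-\Phi(u,w)}\,dw$$

lies everywhere in the convex hull $\mathcal K$ of $\{\operatorname{Sc}(H):H\in\mathcal H\}$.

*Proof.* By compactness, $\mathcal K$ is closed and the eigenvalues of every $H_{ww}$ are at least some $c>0$. By translation it suffices to consider $u=0$. Let $X$ have density proportional to $e^{-\Phi(0,\cdot)}$. The bounds on the Hessian justify differentiation under the integral, which gives

$$T(\Phi):=\nabla^2\Psi(0)=E\,\Phi_{uu}(0,X)-\operatorname{Cov}\Phi_u(0,X).$$

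*Step 1: doubling.* Let $L$ be a Lipschitz constant for $\nabla^2\Phi$. For $s\in\mathbb R^n$ define

$$\Phi^s(u,t)=\Phi\Big(\frac{u}{\sqrt2},\frac{s+t}{\sqrt2}\Big)+\Phi\Big(\frac{-u}{\sqrt2},\frac{s-t}{\sqrt2}\Big).$$

This function is even in $(u,t)$. Its Hessian is the average of two values of $\nabla^2\Phi$, so it lies in $\mathcal H$ and has Lipschitz constant $L/\sqrt2$.

Let $X'$ be an independent copy of $X$, and put $X^{\pm}=(X\pm X')/\sqrt2$. Given $X^+=s$, the density of $X^-$ is proportional to $e^{-\Phi^s(0,\cdot)}$. Moreover,

$$\Phi^{s}_{uu}(0,X^-)=\frac{\Phi_{uu}(0,X)+\Phi_{uu}(0,X')}{2},\qquad \Phi^{s}_{u}(0,X^-)=\frac{\Phi_u(0,X)-\Phi_u(0,X')}{\sqrt2}.$$

The second quantity is odd in $X^-$, whose conditional distribution is symmetric, so its conditional mean is zero. Its expected conditional covariance therefore equals its unconditional covariance, which is $\operatorname{Cov}\Phi_u(0,X)$. Hence

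$$T(\Phi)=E\,T(\Phi^{X^+}). \tag{3}$$

*Step 2: nearly quadratic functions.* Suppose $\Phi$ is even and $L\le1$, and let $H=\nabla^2\Phi(0,0)$. Since $\nabla\Phi(0,0)=0$, at the point $(0,w)$ we have $w^{\top}\Phi_w\ge c|w|^2$ and

$$\Phi_u=H_{uw}w+O(L|w|^2),\quad \Phi_w=H_{ww}w+O(L|w|^2),\quad \Phi_{uu}=H_{uu}+O(L|w|).$$

Integration by parts gives

$$E(\Phi_wX^{\top})=\mathrm{Id},\qquad E(|X|^2X^{\top}\Phi_w)=(n+2)E|X|^2.$$

It follows that $E|X|^2\le n/c$ and $E|X|^4\le n(n+2)/c^2$, and then that $E(XX^{\top})=H_{ww}^{-1}+O(L)$. As $E\,\Phi_u=0$, we obtain

$$T(\Phi)=\operatorname{Sc}(H)+O(L),$$

with a constant depending only on $\mathcal H$ and the dimensions.

*Step 3: iteration.* Let $\delta(L)$ be the supremum of the distance from $T(\Phi)$ to $\mathcal K$, over all $\Phi$ satisfying the hypotheses with constant $L$. Let $\delta_e(L)$ be the supremum over even $\Phi$. Distance to a convex set is a convex function, so (3) gives

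$$\delta(L)\le\delta_e(L/\sqrt2)\le\delta(L/\sqrt2).$$

Thus $\delta(L)\le\delta_e(2^{-j/2}L)$ for every $j\geq1$. By Step 2 this tends to zero. $\square$

**Lemma 7.** The following hold in every log-concave model.

(a) If $J(d)\ge c$ for all $d$, then for $a_0<a_1$ and $y_0<y_1$,

$$m(a_1,y_1)\,m(a_0,y_0)\ge e^{c(a_1-a_0)(y_1-y_0)}\,m(a_1,y_0)\,m(a_0,y_1).$$

The same is true with both inequalities reversed.

(b) If $Y$ is linear, every difference quotient in $a$ of $E(X_{\mathcal F}\mid a,z,R=1)$ lies in the closed convex hull of the vectors $x(d)$. Also, $\operatorname{Cov}(X_{\mathcal F}\mid a,z,R=1)$ lies in the closed convex hull of the matrices $(N^{\top}DN)^{-1}$.

*Proof.* Write $g_v=e^{-\psi_v}$. Suppose first that each $\psi_v''$ is Lipschitz, with values in an interval $[c_1,c_2]\subset(0,\infty)$.

Let $\Phi$ be minus the logarithm of (1). Its Hessian is an affine function $H(d)$ of the numbers $d_v=\psi_v''(\ell_v)$. It therefore lies in the compact convex set $\{H(d):d\in[c_1,c_2]^{\mathcal V}\}$. The identity

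$$\tfrac12d_v\eta_v^2-x_v\eta_v=\tfrac12d_v(x_v/d_v-\eta_v)^2-x_v^2/(2d_v)$$

shows that $H(d)=Q^{\top}DQ$, apart from the diagonal entry of a logistic $A$ or $Y$.

For (a), apply Lemma 6 with $u=(a,y)$ and $w=x_{\mathcal W}$. The off-diagonal entry of $\operatorname{Sc}(H(d))$ is $-J(d)$. So $\partial_a\partial_y\log m$ is an average of values of $J$, and integration over a rectangle gives the result.

For (b), apply Lemma 6 to $\Phi-t^{\top}x_{\mathcal F}$, with $u=(a,t)$ and $w=x_{\mathcal F}$. At $t=0$, the $(t,a)$ and $(t,t)$ blocks of $-\nabla^2\Psi$ are the derivative of the conditional mean and the conditional covariance. The corresponding blocks of $-\operatorname{Sc}$ are $x(d)$ and $(N^{\top}DN)^{-1}$. Averaging the derivative over $[a_0,a_1]$ gives the difference quotient.

For general $\psi=\psi_v$, let

$$\psi^{(j)}(t)=\inf_s\{\psi(s)+j(t-s)^2/2\}.$$

These functions are convex, have $j$-Lipschitz derivatives, and increase pointwise to $\psi$. Convolve $\psi^{(j)}$ with a smooth even density supported on $[-1/j,1/j]$, which raises it by between $0$ and $1/(2j)$. Then add $t^2/(2j)$. The resulting functions satisfy the assumptions of the first case and converge pointwise to $\psi$.

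The corresponding approximations to $g_v$ are dominated by $e^{-\psi^{(1)}}$. This function is bounded, and has exponentially decreasing tails when $g_v$ is a density. For a logistic $A$ or $Y$ it is at most $e^{1/2}g_v$, so the whole logistic factor stays bounded for $x_v\in[0,1]$. The map from the integration variables to their own indices is affine and invertible. Dominated convergence therefore applies to $m$ and to the moments in (b), and the conclusions pass to the limit. $\square$

The last lemma expands $J(d)$ over routes. Jones and West<sup>19</sup> give a path expansion for undirected normal models, and Shader<sup>20</sup> studies sign patterns in least squares problems. We expand an augmented matrix, so that no owner can be used twice.

Let a route $P$ have nodes $A=v_0,v_1,\dots,v_{k+1}=Y$, with $o_j$ owning the step from $v_j$ to $v_{j+1}$. Put

$$\operatorname{wt}(P)=\prod_{j=0}^k\big(-Q_{o_jv_j}Q_{o_jv_{j+1}}\big).$$

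This has the sign of $P$ or is zero. An *assignment* for $P$ is an injection $\sigma$ that sends each free node off $P$ to itself or to one of its children, and takes none of the values $o_0,\dots,o_k$.

**Lemma 8.** A route is open if and only if it has an assignment. Furthermore,

$$J(d)=\sum_P\operatorname{wt}(P)\,\rho(P), \tag{4}$$

where $\rho(P)\ge0$, and $\rho(P)=0$ unless $P$ is open.

*Proof.* Given tails, stop each at its first node that is on $P$ or in $\mathcal Z\cup\mathcal R$. Send each non-final node of a tail to its successor, and every other free node off $P$ to itself. This is an assignment.

Conversely, start from a free owner off $P$ and apply $\sigma$ repeatedly. The first node is not fixed, since it is an owner. No later node is fixed, by injectivity. We thus follow a directed path until we reach $P$ or $\mathcal Z\cup\mathcal R$. These paths contain no further owners, and are disjoint by injectivity.

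Now let

$$K=\begin{pmatrix}D^{-1}&B\\-B^{\top}&0\end{pmatrix}.$$

Then $\det K=\det(D^{-1})\det(B^{\top}DB)>0$, and the upper left block of $K^{-1}$ is $\Pi$. Grouping the terms of a cofactor by the cycle through the deleted position gives

$$(K^{-1})_{ii'}=\sum(-1)^l\,K_{i_0i_1}\cdots K_{i_{l-1}i_l}\,\frac{\det K_{-\{i_0,\dots,i_l\}}}{\det K}.$$

Here the sum is over sequences of distinct indices from $i_0=i$ to $i_l=i'$, and the subscript deletes rows and columns.

For $i,i'$ in the first block, the non-zero terms alternate between the two blocks, as $o_0,v_1,o_1,\dots,v_k,o_k$. Multiplying by $-p_iq_{i'}$ and summing gives (4), with

$$\rho(P)=\det(D_P^{-1})\det(B_P^{\top}D_PB_P)/\det K .$$

In this formula $D_P$ omits the owners, while $B_P$ omits their rows and the columns $v_1,\dots,v_k$. Empty determinants equal 1. Hence $\rho(P)\ge0$, with strict inequality exactly when $B_P$ has full column rank. In that case a non-zero term of a maximal minor of $B_P$ supplies an assignment. $\square$

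The derivation of (4) holds for arbitrary values of the permitted entries of $Q$, provided $B$ has full column rank.

*Proof of Theorem 1.* Cramer's rule and the Cauchy–Binet formula give the classical representation of a weighted least squares solution:<sup>21</sup>

$$x(d)_Y=\frac{\sum_I\mu_Ib_I}{\sum_I\mu_I},\qquad \mu_I=(\det N_I)^2\prod_{v\in I}d_v, \tag{5}$$

where the sums are over $I$ with $\det N_I\ne0$. Under the hypotheses, $Q$ does not depend on $d$, so Lemma 7(b) gives the bounds. For sharpness, take $d_v=1$ on $I$ and let $d_v\to0$ off $I$. Then $x(d)_Y\to b_I$. $\square$

For the converse statements we use the following construction. Given an open route $P$ with assignment $\sigma$, let $Q^\epsilon$ have entries of absolute value 1 at the positions

$$(o_j,v_j),\qquad(o_j,v_{j+1}),\qquad(\sigma(u),u).$$

Give it entries of absolute value $\epsilon$ at all other positions corresponding to an arrow or of the form $(v,v)$. The entries $(v,v)$ are positive, and the others have the signs required of $-\lambda_{vu}$.

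For $\epsilon>0$, divide each row $v\in\{A\}\cup\mathcal F$ by $Q^\epsilon_{vv}$ and multiply $d_v$ by $(Q^\epsilon_{vv})^2$. This produces a normal model, and changes neither $J$ nor any $b_I$.

*Proof of Theorem 2.* (i) Fix $I$ with $\det N_I\neq0$. We show that $b_I$ is the sum of $\lambda(\pi)$ over some set of causal paths, whatever the value of $Q_{AA}$. The result then follows from (5) and Lemma 7(b), because the numbers $\sum_\pi\theta_\pi\lambda(\pi)$ form a closed interval.

The terms of $\det N_I$ correspond to bijections $\sigma:\mathcal W\cup\{Y\}\to I$ sending each node to itself or a child. At least one exists. The terms of $\det N'_I$ correspond to similar bijections $\sigma':\mathcal W\cup\{A\}\to I$. If there are none, $b_I=0$.

Given one bijection of each kind, set

$$v_0=A,\qquad o_j=\sigma'(v_j),\qquad v_{j+1}=\sigma^{-1}(o_j).$$

The map $\sigma^{-1}\sigma'$ is injective and never takes the value $A$, so this sequence reaches $Y$ without repetition. It is a route, and the restriction of $\sigma$ is an assignment for it. By hypothesis it is a causal path, which means that $o_j=v_{j+1}$ for every $j$.

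The path is therefore $A,\sigma'(A),\sigma'(\sigma'(A)),\dots,Y$, which depends only on $\sigma'$. Call it $\pi(\sigma')$. It follows that *every* $\sigma$ fixes all nodes of $\pi(\sigma')$ after $A$.

Let $\pi$ be a path arising in this way, with $k+1$ arrows. The maps $\sigma'$ with $\pi(\sigma')=\pi$ correspond one-to-one with the maps $\sigma$, by agreement off $\pi$. In passing from a term of $\det N_I$ to the corresponding term of $\det N'_I$, we replace $k+1$ unit entries by entries with product $(-1)^{k+1}\lambda(\pi)$. We also compose the permutation with a cycle of sign $(-1)^k$. These terms therefore sum to $-\lambda(\pi)\det N_I$, and (2) proves the claim.

(ii) Take an open route with $o_j\ne v_{j+1}$ for some $j$. Let $I$ consist of its owners and the values of its assignment, so that $|I|=|\mathcal W|+1$. Form $Q^\epsilon$ with any signs, and replace the entry $(o_j,v_{j+1})$, which corresponds to an arrow, by a variable $t\in[-1,1]$.

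At $\epsilon=0$, both matrices in (2) can be permuted to triangular form, giving $\det N_I=\pm t$ and $\det N'_I=\pm1$. Fix a small $\epsilon>0$. Then $\det N_I$ is an affine function of $t$ with a simple zero in $(-1,1)$, while $|\det N'_I|\ge1/2$ throughout. So $b_I$ is unbounded in both directions, although the rescaled coefficients are bounded by $1/\epsilon$. By the proof of Theorem 1, normal models approach each of these values of $b_I$. $\square$

*Proof of Theorem 3.* (i) Lemma 8 gives $J(d)\ge0$ for all $d$. Apply Lemma 7(a).

(ii) Form $Q^\epsilon$ for the negative open route $P$, with all $d_v=1$. At $\epsilon=0$, both $B$ and $B_P$ have full column rank, and $P$ is the only route of non-zero weight. Hence $J<0$. By continuity this persists for small $\epsilon>0$.

(iii) The route $A\to Y$ contributes $\beta\,\Pi_{YY}/d_Y$ to (4). Both $\Pi$ and $D-\Pi$ are positive semidefinite, so $0\le\Pi_{YY}\le d_Y$. Thus $J(d)\le\max(\beta,0)$, and Lemma 7(a) applies with $y_0=0$ and $y_1=1$. $\square$

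*Proof of Corollary 4.* Put $X_v^*=X_v-t_vA$ for $v\in\mathcal F$. For every $v\ne A$,

$$t_v=\lambda_{vA}+\sum_{u\in\mathcal F}\lambda_{vu}t_u,$$

and $t_u=0$ for parents of $A$. Substitution shows that the new variables follow a log-concave model on $\mathcal G^*$. The slope of $Y^*=Y-\tau A$ is $\Delta-\tau$, so Theorem 3(i) gives sufficiency.

Under the further hypothesis, $\mathcal G^*$ is just $\mathcal G$ without the arrows from $A$ into $\mathcal F$. Every normal model on $\mathcal G^*$ with the given signs then arises from one on $\mathcal G$. Theorem 3(ii) gives necessity. $\square$

*Proof of Theorem 5.* Solve the equations to write $Y=\sum_vc_v\varepsilon_v$, with $c_A=\tau$ and $c_Y=1$. In the binary case take $\varepsilon_A=A$. By the assumptions on $\mathcal Z$, regression on $(A,\mathcal Z)$ is equivalent to regression on $(\varepsilon_A,\varepsilon_{\mathcal Z})$, and $\beta_{\mathcal Z}$ is the coefficient of $\varepsilon_A$.

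An error with $c_v=0$ remains independent of the others given $R=1$. It has coefficient zero and can be dropped. This settles the case $\tau=0$. Otherwise put $\xi_v=c_v\varepsilon_v$ for the remaining nodes, and introduce a further state $0$ with $\xi_0=-Y$.

*Linear exposure.* Let $\Gamma$ be the covariance matrix of the $\xi_i$ given $R=1$. Since $\sum_i\xi_i=0$, its rows sum to zero. In a normal model, the $\xi_i$ are distributed as independent normal variables, of variances $\omega_i$ say, conditioned on their sum. In that case

$$\Gamma_{ij}=-\omega_i\omega_j\Big/\sum_l\omega_l\qquad(i\ne j).$$

Apply Lemma 7(b), treating all causes of $Y$ as free and using an isolated node as the exposure. It gives $\Gamma_{ij}\le0$ for $i\ne j$ in general. This inequality is also a consequence of classical results on negative association.<sup>13,14</sup>

Let $S$ index the regressors, and let $h_i$, for $i\in S$, be the coefficients in the regression of $Y$ on $\xi_S$. Set $h_0=1$, and $h_i=0$ for the omitted causes. The normal equations are $(\Gamma h)_i=0$, or

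$$h_i=\sum_{j\neq i}\frac{-\Gamma_{ij}}{\Gamma_{ii}}\,h_j\qquad(i\in S).$$

The fractions are the transition probabilities of a random walk. The matrix $\Gamma_{SS}$ is non-singular because $\xi_S$ has a density. Hence the walk leaves $S$ almost surely, and the equations have a unique solution. That solution is

$$h_i=pr(\text{the walk from } i \text{ first leaves } S \text{ at state } 0).$$

The walk does not depend on $S$, and enlarging $S$ enlarges this event. Since $\beta_{\mathcal Z}=\tau h_A$, the inequalities follow.

*Binary exposure.* Remove $A$ from the states, so that $\sum_i\xi_i=-\tau A$. Let $\Gamma$ be the pooled covariance matrix within levels of $A$. It has the properties used above, and the covariate coefficients are the corresponding probabilities $h_i$. Define

$$\nu_i=-\{E(\xi_i\mid A=1,R=1)-E(\xi_i\mid A=0,R=1)\}/\tau .$$

These numbers sum to 1. In a normal model they equal $\omega_i/\sum_l\omega_l$, so they are non-negative by Lemma 7(b). The least squares equation for $A$ gives $\beta_{\mathcal Z}/\tau=\sum_i\nu_ih_i$, and the inequalities again follow.

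*Strictness.* The cause $\varepsilon_Y$ is always omitted, so it suffices to show that $\Gamma_{AY}<0$, or that $\nu_Y>0$ in the binary case.

Let $f$ be the density of $\varepsilon_Y$, and let $\bar r(t)=E\,r(t+\zeta)$, where $\zeta$ is the sum of the causes other than $\xi_A$ and $\varepsilon_Y$. Given $\xi_A=x$ and $R=1$, the density of $\varepsilon_Y$ is proportional to $f(u)\bar r(x+u)$. The function $\bar r$ is log-concave,<sup>15</sup> so these distributions decrease with $x$ in the likelihood ratio order.

If the required inequality failed, two of these distributions would have equal means, and would therefore coincide. As $f>0$, we would have $\bar r(t+t_0)=c\,\bar r(t)$ almost everywhere, for some $t_0,c>0$. Since $\bar r$ is bounded and not almost everywhere zero, $c=1$ and $\bar r$ is periodic. But the non-constant bounded log-concave function $r$ tends to zero at one end of the line, and hence so does $\bar r$. This is a contradiction. $\square$

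## A.4 A note on the role of log-concavity

Neither of the two kinds of log-concavity can simply be omitted. The first example of §2.3 has a log-concave response probability but a bimodal error, and the slope has the wrong sign.

Conversely, let $Y=A+\varepsilon$ with $\varepsilon$ standard normal, and let a record be complete when $|Y|>1$. The error is log-concave but the response probability is not. The derivative of $E(Y\mid a,R=1)$ at $a=0$ is $\operatorname{Var}(\varepsilon\mid|\varepsilon|>1)$, which exceeds 1, so the effect is exaggerated.
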